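\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{The Cost of Measuring Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords:} Algorithmic Search, Inductive Bias, Entropic Expressivity, Sample Complexity

\begin{abstract}
An algorithm biased toward some targets is biased against others. Its minimum bias over all targets of size $k$ determines the performance it can guarantee. We ask how many sampled information resources are needed to measure this minimum, and whether high entropic expressivity makes the measurement cheaper. We answer both questions up to absolute constants. For algorithms making $m$ distinct queries among $N$ points, with $k,m\le N/2$, the number of resources needed for accuracy $\epsilon\le ck/N$ has order
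\[
\frac{k^2}{Nm\epsilon^2}\cdot\frac{\log^2(N/k)}{\log(N^2/(km))}.
\]
A guarantee of expressivity affects the cost only through the slack it leaves in the bias-expressivity trade-off. At accuracies finer than the trade-off itself supplies, it saves up to a squared logarithm for targets larger than $\sqrt{Nm}$, and nothing for much smaller targets. The case $m=1$ gives the sample complexity of estimating the total probability of the $k$ rarest symbols of a distribution.
\end{abstract}

\section{INTRODUCTION}

Bias is conserved: whatever an algorithm gains over uniform sampling on some targets, it loses on others \citep{futility}. A user who does not know the target will therefore care about the largest loss. \citet{lauw} showed that this \emph{minimum bias} also limits the bias toward every other target. In the same paper they proved that the bias on one fixed target can be estimated from sampled information resources, and that an algorithm with high entropic expressivity has little bias on any target.

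These results suggest a question that none of them answers. How many sampled resources does it take to measure the minimum bias, and how much does expressivity help? The worst target is unknown, and there may be exponentially many candidates. The trade-off bounds the minimum bias without any samples, but it does not say what a more accurate value costs.

We determine this cost, up to absolute constants, as a joint function of the size of the search space, the target size, the number of queries, the accuracy, and the expressivity. Each run of $m$ distinct queries is worth about $m$ independent samples, however strongly the queries depend on one another. Once we ask for more accuracy than the trade-off supplies, expressivity saves at most logarithmic factors, and we identify those factors.

\section{RELATED WORK}

We work in the algorithmic search framework of \citet{famine}. \citet{bekerman} and \citet{pang} estimate averaged strategies, and quantities derived from them, for concrete classifiers. Combining the fixed-target estimate of \citet{lauw} with a union bound measures the minimum bias with $O(k\log(eN/k)/\epsilon^2)$ resources, where $N$ is the size of the search space.

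When each resource reveals a single point, our problem is to estimate the mass of the $k$ least likely symbols of a distribution. Learning the sorted probability vector does this with $O(N/(\epsilon^2\log N))$ samples, provided $\epsilon$ is not too small \citep{valiant,han}. With $p=k/N$, our bound is this quantity times $p^2\log^2(1/p)$, holds at arbitrarily high accuracy, and is matched by a lower bound. The same mass is the distance to being supported on $N-k$ symbols. Support-size testers \citep{pinto,wangA} distinguish distance zero from distance $\epsilon$, but do not estimate the distance. A squared logarithm of similar origin appears in support-size estimation \citep{wu19}. The case $k=1$ resembles min-entropy estimation, where order $N\log N$ samples are needed \citep{adibi,wangB}. We know of no earlier sharp rate for general $k$, with or without an entropy constraint.

The closest Gaussian results concern testing sparsity \citep{carpentier} and estimating norms of sparse vectors \citep{collier}. The latter rates change form at sparsity $\sqrt N$, as ours do at $k=\sqrt{Nm}$.

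Our estimator combines deconvolution kernels \citep{stefanski} with the variational formula for tail averages \citep{rockafellar}. Our lower bounds use sparse and paired perturbations \citep{baraud,paninski} and priors with matching moments \citep{cai,wu20}. The main additional work is to keep the smoothing error proportional to $k$ instead of $N$, and to construct priors showing that the price of doing so is unavoidable.

\section{SEARCH FRAMEWORK}

\subsection{The Search Problem}

A search problem consists of a finite search space $\Omega$ with $|\Omega|=N$, a target $t\subseteq\Omega$ of size $k$, and an information resource $f$, such as a dataset. We write $\bm t$ for the indicator vector of $t$, $\tau_k$ for the set of all $k$-hot vectors, and $p=k/N$. Averaging an algorithm's sampling distributions over time steps and runs gives a probability vector $\Pb_f$, its \emph{strategy} on $f$. Its expected per-query probability of success is $\bm t^\top\Pb_f$.

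\subsection{The Search Algorithm}

\begin{definition}[Spread]
For a positive integer $m$, an algorithm is \emph{$m$-spread} if $\Pb_f(\omega)\le1/m$ for all $f$ and $\omega$.
\end{definition}

Every algorithm is $1$-spread. An algorithm that makes exactly $m$ queries without repetition is $m$-spread, since $m\Pb_f(\omega)$ is the probability that it queries $\omega$. Conversely, a vector in $[0,1]^N$ with sum $m$ is a convex combination of $m$-hot vectors, so every $m$-spread strategy arises this way.

Logarithms are natural. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

\section{BIAS AND EXPRESSIVITY}

For a distribution $\D$ over resources, let $\Pb_\D=\E_{F\sim\D}[\Pb_F]$. The bias on a target is $\bias(\D,\bm t)=\bm t^\top\Pb_\D-p$. The entropic expressivity is $H(\Pb_\D)=\log N-\KL(\Pb_\D\,\|\,\mathcal U)$, where $\mathcal U$ is uniform on $\Omega$.

\begin{definition}[Minimum Bias]
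$B_k=\min_{\bm t\in\tau_k}\bias(\D,\bm t)$.
\end{definition}

Thus $p+B_k$ is the sum of the $k$ smallest entries of $\Pb_\D$, and $B_k\le0$. By complementation, $-B_k$ is the maximum bias over targets of size $N-k$. For $k\le N/2$, the Bias Upper Bound of \citet{lauw} places the bias on every target of size $k$ between $B_k$ and $\frac{1-p}{p}|B_k|$.

Suppose that $H(\Pb_\D)\ge\log N-\Delta$. Their bias-expressivity trade-off gives $|B_k|\le\sqrt{\Delta/2}$. For $q\le p$, the divergence of a Bernoulli($q$) law from a Bernoulli($p$) law is at least $(p-q)^2/(2p)$. Using this standard bound in place of Pinsker's inequality gives the form of the trade-off that we need:
\begin{equation}\label{eq:tradeoff}
|B_k|\le\min\{p,\sqrt{2p\Delta}\}.
\end{equation}

\begin{definition}[Measurement Cost]
Let $\Delta\in(0,\infty]$. An observer sees $\Pb_{X_1},\dots,\Pb_{X_n}$ for independent $X_i\sim\D$. The \emph{measurement cost} $n^*(\epsilon,\Delta)$ is the least $n$ for which some randomized estimator is within $\epsilon$ of $B_k$ with probability at least $9/10$, for every $m$-spread algorithm and every $\D$ such that $H(\Pb_\D)\ge\log N-\Delta$. The estimator may depend on $N,k,m,\epsilon$ and $\Delta$.
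\end{definition}

Our results are insensitive to exactly what is observed. The lower bounds hold even if the observer knows the algorithm and sees the resources. For an algorithm making $m$ distinct queries, the upper bounds need only one run per resource, because the uniform distribution on the queried set is an $m$-spread strategy with mean $\Pb_\D$. In particular, for $m=1$ all results hold for independent samples from a distribution on $N$ symbols.

\section{MAIN RESULTS}

We now state our results, leaving the proofs to the Appendix. Throughout, $1\le k,m\le N/2$, the constant $c>0$ is absolute and sufficiently small, and
\[
M=\frac Nm,\qquad Q=p^2M=\frac{k^2}{Nm}.
\]
We begin with the cost when nothing is known about expressivity.

\begin{restatable}[Cost of Measuring Minimum Bias]{theorem}{plaincost}\label{thm:plain}
For $0<\epsilon\le cp$,
\[
n^*(\epsilon,\infty)\asymp\frac{Q}{\epsilon^2}\cdot\frac{\log^2(1/p)}{\log(M/p)}.
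\]
\end{restatable}

For example, take $m=1$ and let $\epsilon$ be a small fixed fraction of $p$. The cost is then of order $N\log^2(N/k)/\log N$. It falls from $N\log N$ for singleton targets to $N/\log N$ for targets filling half the space. It is sublinear in $N$ exactly when $\log(N/k)=o(\sqrt{\log N})$.

Now suppose the algorithm is known to be expressive. If $\epsilon$ is at least the bound in \eqref{eq:tradeoff}, the cost is zero. Below that level, what matters is how far the bound is from the accuracy we want.

\begin{definition}[Slack]
The \emph{slack} of the trade-off at accuracy $\epsilon$ is $s=\min\{p\Delta/\epsilon^2,\ 1/p\}$.
\end{definition}

\begin{restatable}[Cost Under an Expressivity Guarantee]{theorem}{maincost}\label{thm:main}
Let $0<\epsilon\le c\min\{p,\sqrt{p\Delta}\}$. Put $\gamma=\epsilon/p$, $\ell=\log s$, $L=\ell+\log(1+Q)$, and
\[
\Gamma=\min\Big\{\log\frac Mp,\ L+\frac{\gamma^2L^3}{\ell^2}\Big\}.
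\]
Then
\[
n^*(\epsilon,\Delta)\asymp\frac{Q}{\epsilon^2}\,W,\qquad\text{where}\quad W=\frac{\ell^2}{\Gamma}+\log\Big(1+\frac1Q\Big).
\]
\end{restatable}

The slack has a direct meaning. Only $O(ks)$ points can have probability differing from $1/N$ by a relative amount $\gamma$. To measure the lowest $k$ points, an estimator must suppress the contribution of the others by a factor of $s$, and doing so costs a factor of $\log s$ in resolution. The formula simplifies on either side of $Q=1$, that is, of $k=\sqrt{Nm}$.

\begin{restatable}[Critical Target Size]{corollary}{phases}\label{cor:phases}
Fix $\beta>0$. Under the hypotheses of Theorem~\ref{thm:main}, the factor $W$ has the orders shown in Table~\ref{tab:phases}, with constants depending only on $\beta$.
\end{restatable}

\begin{table}[h]
\centering
\caption{The measurement cost divided by $Q/\epsilon^2$.}\label{tab:phases}
\renewcommand{\arraystretch}{1.5}
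\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Targets} & \textbf{Slack $s$} & \textbf{Bounded slack} & \textbf{No guarantee}\\\hline
Small: $Q\le M^{-\beta}$ & $\log(1/p)$ & $\log(1/p)$ & $\log(1/p)$\\\hline
Critical: $Q\asymp1$ & $\log s$ & $1$ & $\log M$\\\hline
Large: $Q\ge M^{\beta}$ & $\log^2s/\log M$ & $1/\log M$ & $\log^2(1/p)/\log M$\\\hline
\end{tabular}
\end{table}

For small targets, expressivity is of no help, and the minimum bias of the sample itself is an optimal estimator (Lemma~\ref{lem:plugin}). For large targets, it can save a factor of $\log^2(1/p)$. Between the critical and large regimes there is a further effect at coarse accuracy. If $s\asymp\gamma\asymp1$ and $Q\ge2$, Theorem~\ref{thm:main} gives $W\asymp1/\min\{\log M,\log^3Q\}$.

\section*{CONCLUSION}

The bias-expressivity trade-off limits the damage that an expressive algorithm can suffer on its worst target. We have found the price of knowing that damage more precisely. It is $k^2/(Nm\epsilon^2)$ resources, times an explicit logarithmic factor through which alone expressivity acts. Our results cover the minimum bias for $k\le N/2$ and, equivalently, the maximum bias for $k\ge N/2$. They do not cover the maximum bias on smaller targets, and our estimator must be told $\Delta$. Both extensions are natural next steps.

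\appendix
\section*{APPENDIX}
\setcounter{section}{1}
\setcounter{theorem}{0}

We assume the hypotheses and notation of Theorem~\ref{thm:main}, and put $K=k/m$. Then $K=pM$, $Q=pK$ and $Q/\epsilon^2=M/\gamma^2$. Since $2\le s\le1/p$ and $1+Q\le M$,
\begin{equation}\label{eq:order}
\log2\le\ell\le L\le\Gamma\le\log(M/p).
\end{equation}
If $s=1/p$, then $e^L=1/p+K$, while $M/p=K/p^2$. Hence
\begin{equation}\label{eq:full}
\log(M/p)\le3L\qquad\text{when }s=1/p.
\end{equation}
We write $\xi$ for a standard normal variable and $\|\sigma\|$ for the total mass of $|\sigma|$.

\subsection*{Upper Bound}

For a sample size $n$, define
\[
x_\omega=nm\Pb_\D(\omega),\qquad \hat x_\omega=m\sum_{i=1}^n\Pb_{X_i}(\omega),\qquad a_\omega=\sqrt{x_\omega},\qquad b=\sqrt{n/M}.
\]
Let $S(\cdot)$ be the sum of the $k$ smallest entries of a vector, so that $S(x)=nm(p+B_k)$. Both $x$ and $\hat x$ have sum $nm=Nb^2$. As $k\le N/2$, their $k$ smallest entries are at most $2b^2$.

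\begin{lemma}[Plug-in estimate]\label{lem:plugin}
$\E|S(\hat x)-S(x)|\lesssim kb\sqrt{\log(1/p)}$.
\end{lemma}

\begin{proof}
Each $\hat x_\omega$ is a sum of independent $[0,1]$-valued variables and has mean $x_\omega$. The Chernoff bound and the inequality
\begin{equation}\label{eq:hell}
y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2
\end{equation}
give $\Pr(|\sqrt{\hat x_\omega}-a_\omega|\ge u)\le2e^{-u^2}$. Truncating all entries at $2b^2$ changes neither $S(x)$ nor $S(\hat x)$, and the truncated entries differ by at most $3b|\sqrt{\hat x_\omega}-a_\omega|$. For $q\ge2$, the inequalities of H\"older and Jensen give
\[
\E|S(\hat x)-S(x)|\le3bk^{1-1/q}\Big(\sum_\omega\E|\sqrt{\hat x_\omega}-a_\omega|^q\Big)^{1/q}\lesssim kb\,p^{-1/q}\sqrt q.
\]
Take $q=2+\log(1/p)$.
\end{proof}

The next lemma handles dependence within a run. Its inequality is an instance of the variance drop lemma \citep{madiman}.

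\begin{lemma}[Poisson counts]\label{lem:counts}
From a $\Poi(n/2)$ number of resources one can generate counts $Y_\omega\sim\Poi(a_\omega^2/2)$ such that, for every bounded $g$,
\[
\Var\sum_\omega g(Y_\omega)\le m\sum_\omega\Var g(Y_\omega).
\]
\end{lemma}

\begin{proof}
For each sampled resource $f$, draw an $m$-element set with inclusion probabilities $m\Pb_f$. The numbers $\Pi_I$ of times that the various sets $I$ are drawn are independent Poisson variables. Put $Y_\omega=\sum_{I\ni\omega}\Pi_I$, which has the stated law. Expand each $g(Y_\omega)$ in its orthogonal Hoeffding decomposition with respect to the $\Pi_I$. Each $\Pi_I$ affects only $m$ counts. So for each nonempty set of variables, at most $m$ of the functions have a nonzero component on that set. Apply Cauchy--Schwarz to these components and sum over the sets.
\end{proof}

Let $\phi_\lambda(y)=(\lambda-y^2)_+$. Given a symmetric random variable $Z$, let $G_\lambda(a)=\E\phi_\lambda(a+Z)$.

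\begin{lemma}[Unbiased estimation after smoothing]\label{lem:unbiased}
Suppose that the law of $Z$ is $\mu*\mathcal N(0,1)$ for a symmetric signed measure $\mu$ with $A=\int(1+z^2)\,d|\mu|<\infty$. For each $\lambda>0$ there is a bounded $g_\lambda$ such that, for $a\ge0$ and $Y\sim\Poi(a^2/2)$, we have $\E g_\lambda(Y)=G_\lambda(a)$ and
\begin{equation}\label{eq:var1}
\Var g_\lambda(Y)\le4\lambda A\int\Pr\big((a+\xi+z)^2<\lambda\big)\,d|\mu|(z)\le4\lambda A^2.
\end{equation}
If the characteristic function of $Z$ vanishes outside $[-\Lambda,\Lambda]$, then also
\begin{equation}\label{eq:var2}
\Var g_\lambda(Y)\le\lambda^2\exp\big(2\Lambda a+8(a\Lambda^2)^{2/3}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi=\phi_\lambda*\mu$, which is bounded and even. Put $g_\lambda(j)=\E\psi(\chi_{2j+1})$, where $\chi_d^2$ is chi-square with $d$ degrees of freedom. The classical Poisson representation of the noncentral chi-square law says that $\chi^2_{2Y+1}$ is distributed as $(a+\xi)^2$. Hence $\E g_\lambda(Y)=\E\psi(a+\xi)=G_\lambda(a)$. By conditioning and the Gaussian Poincar\'e inequality,
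\[
\Var g_\lambda(Y)\le\Var\psi(a+\xi)\le\E\psi'(a+\xi)^2.
\]
Since $|\phi_\lambda'(y)|\le2\sqrt\lambda\,\mathbf 1\{y^2<\lambda\}$ almost everywhere, Cauchy--Schwarz gives \eqref{eq:var1}.

For \eqref{eq:var2}, let $u(\theta)=\E g_\lambda(\Poi(\theta))$, an entire function with $u(a^2/2)=G_\lambda(a)$. The function $G_\lambda$ is bounded by $\lambda$ on the real line and has spectrum in $[-\Lambda,\Lambda]$. By the Paley--Wiener and Phragm\'en--Lindel\"of theorems, $|G_\lambda(\zeta)|\le\lambda e^{\Lambda|\zeta|}$ on $\mathbb C$. Thus $|u(\zeta)|\le\lambda e^{\Lambda\sqrt{2|\zeta|}}$. Cauchy's estimate on the circle of radius $j^2/(2\Lambda^2)$ about $\theta=a^2/2$ gives
\[
|u^{(j)}(\theta)|\le j!\,\lambda e^{\Lambda a+j}(2\Lambda^2/j^2)^j.
\]
Put $y=(2e^2a^2\Lambda^4)^{1/3}$. Parseval's identity for Charlier polynomials and the bound $j!\le j^j$ yield
\[
\Var g_\lambda(Y)=\sum_{j\ge1}\frac{\theta^ju^{(j)}(\theta)^2}{j!}\le\lambda^2e^{2\Lambda a}\sum_{j\ge1}(y/j)^{3j}\le\lambda^2e^{2\Lambda a+3y}.\qedhere
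\]
\end{proof}

For $\lambda\le0$ we set $g_\lambda=0$.

\begin{lemma}[Upper bound]\label{lem:upper}
$n^*(\epsilon,\Delta)\lesssim MW/\gamma^2$.
\end{lemma}

\begin{proof}
Take $n=\lceil C_0MW/\gamma^2\rceil$ for a large absolute constant $C_0$. Rounding is harmless because $MW\ge M\log(1+1/M)\ge1/2$. Put
\[
w=\gamma b,\qquad h=bw.
\]
Then $C_0W\le w^2\le C_0W+1$, $w\le b/2$, and $kh=nm\epsilon$.

It suffices to estimate $S(x)$ with expected error $O(kh)$, using $\hat x$ and an independent family of counts from Lemma~\ref{lem:counts}. Indeed, Markov's inequality then shows that, with probability $9/10$, we use $O(n)$ resources and estimate $B_k$ within $O(\epsilon)$. Dividing $\epsilon$ by a constant changes each of $\ell,L,\Gamma,W$ by a bounded factor, so the lemma follows.

\medskip\noindent\textbf{Step 1: Choice of smoothing.}
In the \emph{Gaussian case} $1+Q\le s^2$, we have $L\le3\ell$ and $\Gamma\le30\ell$. For large $C_0$ this gives
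\begin{equation}\label{eq:gauss}
w^2\ge4\ell+4\log(1+1/Q).
\end{equation}
If $s=1/p$ or $s\ge K$, then $w^2\ge\log(1/p)$, because $1/p=K/Q$. Lemma~\ref{lem:plugin} then finishes the proof. So in the Gaussian case we may assume $s<\min\{K,1/p\}$. We take $Z=\xi$, $\mu=\delta_0$ and $A=1$.

In the \emph{band-limited case} $1+Q>s^2$, let $r=2+\lceil\ell\rceil\le6\ell$. Give $Z$ the density proportional to
\[
\Big(\frac{\sin(2z/w)}{2z/w}\Big)^{2r}.
\]
The integral of this function is $\gtrsim w/\sqrt r$. The characteristic function of $Z$ vanishes outside $[-\Lambda,\Lambda]$, where $\Lambda=4r/w$.

By \eqref{eq:gauss} in the first case, and by $\sqrt r\,4^{-r}\lesssim1/s$ in the second, the density $\kappa$ of $Z$ satisfies
\begin{equation}\label{eq:tail}
\kappa(z)\lesssim\frac{w^5}{sz^6}\quad(|z|\ge w),\qquad\Pr(|Z|\ge w)\lesssim\frac1s,\qquad\E(|Z|-w)_+\lesssim\frac ws.
\end{equation}

In the band-limited case, define $\mu$ by $\hat\mu(t)=\hat\kappa(t)e^{t^2/2}$. Since $\E Z^4\lesssim w^4$, this compactly supported function is $C^4$, and its derivatives of order at most four are $O((1+w+\Lambda)^4e^{\Lambda^2/2})$. Fourier inversion bounds the density of $\mu$ by a constant times $\Lambda(1+w+\Lambda)^4e^{\Lambda^2/2}/(1+z^4)$. Therefore
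\begin{equation}\label{eq:A}
A\lesssim(1+w)^4e^{\Lambda^2},\qquad\Lambda^2\le\eta\Gamma,\qquad\text{where }\eta=576/C_0.
\end{equation}

\medskip\noindent\textbf{Step 2: The estimator.}
The concave function $\Phi(\lambda)=k\lambda-\sum_\omega\phi_\lambda(a_\omega)$ has maximum $S(x)$, attained at the $k$th smallest entry $\lambda^*$ of $x$. It satisfies $\Phi(\lambda-u)\ge\Phi(\lambda)-ku$ for $u\ge0$. Our estimate is $\max_{\lambda\in\mathcal G}\widehat\Phi(\lambda)$, where the function $\widehat\Phi$ and the grid $\mathcal G$ have two versions.

If $s<1/p$, we use the \emph{centered} version
\[
\widehat\Phi(\lambda)=k\lambda-\sum_\omega g_\lambda(Y_\omega)+NG_\lambda(b),\qquad\mathcal G=\{b^2-jh:j=4,5,\dots\}.
\]
Here $s=p\Delta/\epsilon^2$, so the expressivity guarantee and \eqref{eq:hell} give
\begin{equation}\label{eq:energy}
\sum_\omega(a_\omega-b)^2\le nm\Delta=ksw^2.
\end{equation}
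Let $\Omega'=\{\omega:|a_\omega-b|>w\}$, so that $|\Omega'|\le ks$. At least $N/2$ of the $a_\omega$ are at least $\sqrt{\lambda^*}$, and $ks\le N$. Thus \eqref{eq:energy} gives $\lambda^*\le(b+\sqrt2w)^2\le b^2+5h$. Some $\lambda\in\mathcal G$ therefore has $\lambda+4h\in[\lambda^*-5h,\lambda^*]$.

If $s=1/p$, we use the \emph{uncentered} version $\widehat\Phi(\lambda)=k\lambda-\sum_\omega g_\lambda(Y_\omega)$. We put $\Omega'=\Omega$, so that again $|\Omega'|\le ks$. Let $\hat\lambda$ be the $k$th smallest entry of $\hat x$, and let $v=nm/(kh)=sh/w^2$. The grid consists of the multiples of $h$ in
\[
\big[\hat\lambda-v-5h,\ \min\{\hat\lambda+v,2b^2\}\big],
\]
so $|\mathcal G|\lesssim1+s/w^2$. To see that it contains a good point, move each $x_\omega$ to the nearest point within $v$ of $\hat x_\omega$. The total movement $\mathcal E$ satisfies
\[
\E\mathcal E\le\sum_\omega\frac{\Var\hat x_\omega}{4v}\le kh,
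\]
and the movement changes $\Phi$ by at most $\mathcal E$ everywhere. The $k$th smallest entry $\lambda^\circ$ of the moved vector is within $v$ of $\hat\lambda$ and has $\Phi(\lambda^\circ)\ge S(x)-2\mathcal E$. Both properties survive replacing $\lambda^\circ$ by $\min\{\lambda^\circ,2b^2\}$. Some $\lambda\in\mathcal G$ then has $\lambda+4h\in[\lambda^\circ-h,\lambda^\circ]$.

In both versions we have shown that
\begin{equation}\label{eq:grid}
\E\Big[S(x)-\max_{\lambda\in\mathcal G}\Phi(\lambda+4h)\Big]\lesssim kh.
\end{equation}
From now on we condition on $\hat x$, which fixes the grid.

\medskip\noindent\textbf{Step 3: The mean.}
We first claim that, for $\lambda\in\mathcal G$,
\begin{equation}\label{eq:center}
\E\widehat\Phi(\lambda)=k\lambda-\sum_{\omega\in\Omega'}G_\lambda(a_\omega)+O(kh).
\end{equation}
Only the centered version with $\lambda>0$ needs proof. There $\sqrt\lambda\le b-2w$. For $|a-b|\le w$, the event $|a+Z|<\sqrt\lambda$ forces $Z<-w$. Moreover,
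\[
G_\lambda''(a)=-2\Pr(|a+Z|<\sqrt\lambda)+2\sqrt\lambda\,\big(\kappa(a-\sqrt\lambda)+\kappa(a+\sqrt\lambda)\big).
\]
For such $a$, \eqref{eq:tail} gives $G_\lambda(a)\lesssim h/s$, $|G_\lambda'(a)|\lesssim b/s$ and $|G_\lambda''(a)|\lesssim b/(ws)$. So on $[(b-w)^2,(b+w)^2]$ the function $\Psi(y)=G_\lambda(\sqrt y)$ satisfies
\[
\Psi\lesssim h/s,\qquad|\Psi'|\lesssim1/s,\qquad|\Psi''|\lesssim1/(hs).
\]
Let $T$ be its tangent line at $b^2$. Since $\sum_\omega x_\omega=Nb^2$, we have $\sum_\omega T(x_\omega)=NG_\lambda(b)$. Outside $\Omega'$ we have $|x_\omega-b^2|\le3b|a_\omega-b|$, and inside it we have $|x_\omega-b^2|\le3(b/w)(a_\omega-b)^2$. By \eqref{eq:energy},
\[
\sum_{\omega\notin\Omega'}|\Psi(x_\omega)-T(x_\omega)|\lesssim\frac{b^2ksw^2}{hs}=kh,\qquad
\sum_{\omega\in\Omega'}|T(x_\omega)|\lesssim ks\cdot\frac hs+\frac{ksh}{s}=2kh.
\]
This proves \eqref{eq:center}.

Next, for $\lambda\le2b^2$ and all real $y,y'$,
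\[
\phi_\lambda(y')\le\phi_{\lambda+4h}(y)+3b\,(|y-y'|-w)_+.
\]
As $\phi_\lambda$ is $3b$-Lipschitz, it is enough to check this when $|y-y'|\le w$ and $\phi_\lambda(y')>0$. In that case $y^2\le(|y'|+w)^2\le y'^2+4h$, as required. Apply the inequality to $a$ and $a+Z$ in both orders, and use \eqref{eq:tail}, to obtain
\[
\phi_{\lambda-4h}(a)-O(h/s)\le G_\lambda(a)\le\phi_{\lambda+4h}(a)+O(h/s).
\]
Now sum over $\Omega'$. For $\lambda\in\mathcal G$ we have $\phi_{\lambda-4h}(a_\omega)=0$ outside $\Omega'$, so \eqref{eq:center} gives
\[
\Phi(\lambda+4h)-O(kh)\le\E\widehat\Phi(\lambda)\le\Phi(\lambda-4h)+O(kh)\le S(x)+O(kh).
\]
In view of \eqref{eq:grid}, it remains to show that $\E\max_{\mathcal G}|\widehat\Phi-\E\widehat\Phi|\lesssim kh$. This follows if
\[
\mathcal V:=\frac1{(kh)^2}\sum_{\lambda\in\mathcal G}\Var\widehat\Phi(\lambda)\lesssim1.
\]

\medskip\noindent\textbf{Step 4: The variance.}
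Consider the centered grid, and put $d=b-a-\xi-z$. If $(a+\xi+z)^2<b^2-jh$, then $j<2d/w$. The number of such $j\ge4$ is at most
\[
\frac{d^2}{w^2}\mathbf 1\{d>2w\}\le\frac4{w^2}\Big((a-b)^2+(\xi+z)^2\,\mathbf 1\{|\xi+z|>w\}\Big).
\]
Lemma~\ref{lem:counts}, \eqref{eq:var1} and \eqref{eq:energy} therefore give, for the centered version,
\begin{equation}\label{eq:V}
\mathcal V\lesssim\frac{A^2s}{Kw^2}+\frac{A\vartheta}{Qw^4},\qquad
\vartheta=\int\E\big[(\xi+z)^2\,\mathbf 1\{|\xi+z|>w\}\big]\,d|\mu|(z)\le A.
\end{equation}
In the Gaussian case, $A=1$, $s<K$, $w\ge1$, and $\vartheta\lesssim e^{-w^2/4}\le Q$ by \eqref{eq:gauss}. Hence $\mathcal V\lesssim1$.

In the band-limited case, $Q>3$, and consequently
\[
L\le2\log Q,\qquad s^2\le2Q\le K,\qquad\Gamma\le3\log K,\qquad L^{-3}\lesssim w^2\lesssim L.
\]
Fixed powers of $L$, $w$ and $1/w$ are thus dominated by any positive power of $Q$. We take $\eta$ small and distinguish three possibilities.

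\emph{(a) $s=1/p$.} By \eqref{eq:full} and \eqref{eq:A}, $A\lesssim Q^{1/20}$. Lemma~\ref{lem:counts} and \eqref{eq:var1} give
\[
\mathcal V\lesssim\Big(1+\frac s{w^2}\Big)\frac{A^2}{Qw^2}\lesssim1.
\]

\emph{(b) $s<1/p$ and $\gamma L\le2000\ell$.} Then $\Gamma\lesssim L$, so again $A\lesssim Q^{1/20}$. Since $s/K\le1/Q$, \eqref{eq:V} gives $\mathcal V\lesssim1$.

\emph{(c) $s<1/p$ and $\gamma L>2000\ell$.} Now $\Lambda b\le24\ell/\gamma\le L/80$ and $\Gamma\le2\gamma^2L^3/\ell^2$. Hence $(b\Lambda^2)^2\le1152\,\eta L^3$. For $\omega\notin\Omega'$ we have $a_\omega\le2b$, so \eqref{eq:var2} gives
\[
\Var g_\lambda(Y_\omega)\le b^4e^{L/10}\le b^4Q^{1/5}.
\]
For $\omega\in\Omega'$ we use \eqref{eq:var1}, with $A\lesssim K^{1/20}$ from \eqref{eq:A}. The grid has at most $1/\gamma\le L$ positive points. By Lemma~\ref{lem:counts},
\[
\mathcal V\lesssim L\Big(\frac{Q^{1/5}}{Q\gamma^2}+\frac{sA^2}{Kw^2}\Big)\lesssim1.\qedhere
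\]
\end{proof}

\subsection*{Lower Bounds}

We use the usual reduction to testing. Fix an $m$-spread algorithm, two priors on $\D$, and two intervals more than $2\epsilon$ apart. Suppose that under each prior, with probability at least $0.99$, the expressivity guarantee holds and $B_k$ lies in the corresponding interval. A successful estimator would identify each prior with probability at least $0.89$. So if the two laws of $n$ sampled resources have total variation distance at most $2/3$, then $n^*>n$.

\begin{lemma}[Hiding a few neglected points]\label{lem:sparse}
$n^*(\epsilon,\Delta)\gtrsim M\gamma^{-2}\log(1+1/Q)$.
\end{lemma}

\begin{proof}
Let $u=\min\{k,m\}$, $G=\lfloor m/u\rfloor$, $J=\lfloor M/2\rfloor$, $d=\lfloor k/u\rfloor\le J$, and $\delta=5\gamma$. Form $G$ groups, each consisting of $J$ pairs of blocks of $u$ points, with all blocks disjoint. This uses $2JGu\le N$ points. A resource selects one block from each group. The strategy gives mass $2J/N\le1/m$ to each point of a selected block, zero to the points of other blocks, and $1/N$ to each unused point.

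Under the first prior the selections are independent and uniform, so $\Pb_\D=\mathcal U$ and $B_k=0$. For the second, mark $d$ of the $JG$ pairs uniformly at random. In each marked pair, multiply the selection probability of the first block by $1-\delta$ and that of the second by $1+\delta$. Since $k/2\le du\le k$, we get $B_k\le-\delta p/2<-2\epsilon$. Also $\KL(\Pb_\D\|\mathcal U)\le\chi^2(\Pb_\D\|\mathcal U)\le2p\delta^2\le\Delta$.

Let $I$ be the number of pairs common to two independent markings. The likelihood ratio of $n$ resources has second moment at most
\[
\E e^{n\delta^2I/J}\le\exp\Big(\frac{d^2}{JG}\big(e^{n\delta^2/J}-1\big)\Big),
\]
because the hypergeometric moment generating function is at most the binomial one \citep{hoeffding}. For $n\le J\delta^{-2}\log(1+JG/d^2)$ this is at most $e$, and the total variation distance is at most $\frac12\sqrt{e-1}<2/3$. Finally, $J\ge M/4$, $JG/d^2\ge\frac18\min\{1/p,1/Q\}$, and $1/Q\le1/p^2$. These give the claim.
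\end{proof}

For the other term of $W$ we need a measure whose low moments vanish, although its negative half-line carries little besides one atom.

\begin{lemma}[An atom invisible to moments]\label{lem:measure}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $r\ge5$ be an integer, $\Lambda>0$, $w=c_1r/\Lambda$ and $R\ge w$. There is a signed measure $\sigma=\delta_{-w'}+\nu+\rho$ on $[-R,R]$ such that
\begin{enumerate}
\item[(i)] $w/2\le w'\le w$, the measure $\nu$ is supported on $[0,w]$, and $\|\nu\|\le8^{r-1}$;
\item[(ii)] $\int(1+y^4/w^4)\,d|\rho|\le1/100$;
\item[(iii)] $\int y^j\,d\sigma=0$ for all integers $0\le j\le\Lambda R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume $\Lambda=1$. Interpolate a function $g$ at the $r$ nodes $jw/r$, $0\le j<r$. Let $\sigma_0=\delta_{-w}+\nu_0$ be the measure for which $\int g\,d\sigma_0$ is the interpolation error at $-w$. Newton's forward difference formula and the Lagrange remainder give
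\[
\|\nu_0\|\le\sum_{i<r}2^i\binom{r+i-1}{i}\le8^{r-1},\qquad
\Big|\int g\,d\sigma_0\Big|\le\frac{(2w)^r}{r!}\sup_{[-w,w]}|g^{(r)}|.
\]
Fix a real, even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Six integrations by parts give $|\varphi^{(r)}(y)|\le C^r(1+|y|)^{-6}$ for an absolute $C$. Let $\rho_0$ have density $-\sigma_0*\varphi$. In absolute value this density is at most $(2eCc_1)^r(1+(|y|-w)_+)^{-6}$. Hence
\[
\int(1+y^4/w^4)\,d|\rho_0|\lesssim(2eCc_1)^r(1+w+w^{-4})\lesssim r(2eCc_1)^rc_1^{-4}.
\]
The last expression tends to zero with $c_1$, uniformly in $r\ge5$. Choose $c_1$ so that the integral is at most $1/100$.

The Fourier transform of $\sigma_0+\rho_0$ vanishes on $[-1,1]$. Push $\delta_{-w}$, $\nu_0$ and $\rho_0$ forward under $y\mapsto R\sin(y/R)$. This map does not increase $|y|$, sends $[0,w]$ into itself, and sends $-w$ into $[-w,-w/2]$. This gives (i) and (ii). Its $j$th power is a trigonometric polynomial with frequencies in $[-j/R,j/R]$, which gives (iii).
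\end{proof}

\begin{lemma}[Hiding many neglected points]\label{lem:dense}
There is an absolute constant $K_0\ge1$ such that $n^*(\epsilon,\Delta)\gtrsim M\gamma^{-2}\ell^2/\Gamma$ whenever $K\ge K_0$.
\end{lemma}

\begin{proof}
Let $r=5+\lfloor\log_8\sqrt s\rfloor$, so that $r\asymp\ell$ and $r\le8\ell$. Let $\delta=C_1\gamma$. We choose the absolute constants $C_1$ and $K_0$ large, and then $c$ small, so that in particular $\delta\le1$. Parameters $J\ge20L$ and $\Lambda>0$ will be set in Step 3. Take $w$ and $\sigma$ from Lemma~\ref{lem:measure} with $R=2J/\Lambda\ge w$, and in this proof put $b=w/\delta$.

With $\alpha=p/5000$ we have $\alpha\|\sigma\|\le p\sqrt s\le1$. Since $\int d\sigma=0$, the measures
\[
\pi_0=\alpha\sigma^-+(1-\alpha\|\sigma\|/2)\,\delta_0,\qquad\pi_1=\alpha\sigma^++(1-\alpha\|\sigma\|/2)\,\delta_0
\]
are probability measures. Each has mass at least $1/2$ at zero, and $\pi_1-\pi_0=\alpha\sigma$.

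Divide $\Omega$ into $D=\lfloor M/2\rfloor$ blocks of size $m$ and one reference block, which has at least $N/2\ge\max\{k,m\}$ points. Under prior $e\in\{0,1\}$, draw $y_1,\dots,y_D$ independently from $\pi_e$. Give each point of block $i$ the weight $1+v_i=(1+y_i/b)^2$, and each reference point the weight $1$. A resource selects a block with probability proportional to its total weight, and the strategy is uniform on that block. The algorithm is $m$-spread, and $\Pb_\D$ is proportional to the weights.

\medskip\noindent\textbf{Step 1: Expressivity.}
We have $v_i^2\le10\delta^2(1+y_i^4/w^4)$, and $v_i=0$ when $y_i=0$. By (i) and (ii), $\E v_i^2\le20\delta^2p\sqrt s$. The average weight is at least $1/2$, so
\[
\E\KL(\Pb_\D\|\mathcal U)\le\E\chi^2(\Pb_\D\|\mathcal U)\le\frac4M\sum_i\E v_i^2\le40C_1^2\gamma^2p\sqrt s\le40C_1^2c\,\Delta.
\]
For small $c$, the expressivity guarantee holds with probability at least $0.999$.

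\medskip\noindent\textbf{Step 2: Separation.}
Put $U=\sum_i(-v_i)_+$ and $V=\sum_iv_i$. A block can have $v_i<0$ only if $y_i<0$, and this has probability at most $1.01\alpha$. By Markov's inequality, with probability at least $0.999$ there are at most $K$ such blocks. On that event the $k$ smallest weights are those of these blocks, completed by weights equal to $1$. Thus
\[
q:=p+B_k=\frac{K-U}{M+V}.
\]
By (iii), $\overline V=\E V$ is the same under both priors. The bound $\E v_i^2\le20\delta^2$ gives $\Var V\le10M\delta^2$ and, with $v_i\ge-1$, also $M/2\le M+\overline V\le4M$.

As a function of $y$, the quantity $(-v)_+$ vanishes for $y\ge0$, is at most $2\delta|y|/w$, and is at least $\delta/2$ at $-w'$. Therefore
\[
\Var U\le K\delta^2,\qquad\E_1U-\E_0U\ge D\alpha\delta\Big(\frac12-\frac2{100}\Big)\gtrsim K\delta.
\]
Let $q_e=(K-\E_eU)/(M+\overline V)$. Then $q_0-q_1\gtrsim p\delta=C_1\epsilon$. On the event above,
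\[
q-q_e=\frac{\E_eU-U+q(\overline V-V)}{M+\overline V},\qquad0\le q\le p.
\]
Since $p\sqrt M\le\sqrt K$, Chebyshev's inequality gives $|q-q_e|\lesssim p\delta/\sqrt K$ with probability at least $0.995$ under prior $e$. For large $K_0$ and $C_1$, the two resulting intervals are more than $2\epsilon$ apart.

\medskip\noindent\textbf{Step 3: Indistinguishability.}
Give the observer independent Poisson counts, with mean $\theta(y_i)=(b+y_i)^2$ for block $i$ and mean $(M-D)b^2$ for the reference block. If $n\le Mb^2/200$, their total is at least $n$ with probability at least $0.98$, whatever the $y_i$ are. On that event, listing the counted blocks in random order supplies $n$ independent resources. It therefore suffices to make the two laws of the counts differ by at most $1/2$ in total variation. We may then conclude that
\begin{equation}\label{eq:lower}
n^*\ge\frac{Mb^2}{200}\asymp\frac{M\ell^2}{\gamma^2\Lambda^2}.
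\end{equation}

Write $\mathsf p_\theta$ for the Poisson mass function, and let $f=\int\mathsf p_{\theta(y)}\,d\sigma(y)$. The two laws of a single block's count differ by $\alpha f$. For $\theta_*>0$ we have the identity
\[
\sum_i\frac{\mathsf p_\theta(i)\mathsf p_{\theta'}(i)}{\mathsf p_{\theta_*}(i)}=e^{(\theta-\theta_*)(\theta'-\theta_*)/\theta_*}.
\]
Suppose that
\begin{equation}\label{eq:range}
(\theta(y)-\theta_*)^2/\theta_*\le J/8\qquad\text{for }|y|\le R.
\end{equation}
Expand the exponential. By (iii), the terms of degree $j\le J$ vanish, so
\begin{equation}\label{eq:chi}
\sum_i\frac{f(i)^2}{\mathsf p_{\theta_*}(i)}=\sum_{j>J}\frac{\big(\int(\theta-\theta_*)^j\,d\sigma\big)^2}{j!\,\theta_*^j}\le\|\sigma\|^2\sum_{j>J}\frac{(J/8)^j}{j!}\le2\|\sigma\|^2\exp(-J).
\end{equation}
We apply this in two ways.

First take $J=20\log(M/p)$ and $\theta_*=(b+R)^2$. The left side of \eqref{eq:range} is at most $16R^2=64J^2/\Lambda^2$, so we may take $\Lambda^2=512J$. By Cauchy--Schwarz and \eqref{eq:chi}, $\alpha\sum_i|f(i)|\le2\exp(-J/2)$. The total variation distance over all blocks is at most $D\exp(-J/2)<1/2$.

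Second take $J=20L$ and $\theta_*=b^2$. The left side of \eqref{eq:range} is at most
\[
8R^2+\frac{2R^4}{b^2}=\frac{32J}{\Lambda^2}\Big(J+\frac{\delta^2J^3}{c_1^2r^2}\Big),
\]
so we may take $\Lambda^2\asymp L+\gamma^2L^3/\ell^2$. Under $\pi_0$, the mass function of one count is at least $\frac12\mathsf p_{\theta_*}$. By \eqref{eq:chi}, the $\chi^2$ divergence for one block is at most $4p^2s\exp(-J)$. Multiplying by $D$ gives at most $2Qs\exp(-J)\le2\exp(-19L)<1/2$. The divergence over all blocks is therefore below $\exp(1/2)-1<1$, and the total variation distance is below $1/2$.

The better of these two choices has $\Lambda^2\asymp\Gamma$, and \eqref{eq:lower} proves the lemma.
\end{proof}

\subsection*{Proofs of the Main Results}

\maincost*
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For $K\ge K_0$, the lower bound follows from Lemmas~\ref{lem:sparse} and~\ref{lem:dense}. For $K<K_0$, Lemma~\ref{lem:sparse} suffices, since \eqref{eq:order} gives
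\[
\ell^2/\Gamma\le\ell\le\log(1/p)\le\log(K_0/Q)\le K_0\log(1+1/Q).\qedhere
\]
\end{proof}

\plaincost*
\begin{proof}
Here $s=1/p$, so \eqref{eq:order} and \eqref{eq:full} give $\Gamma\asymp L\asymp\log(M/p)$. It remains to check that $\log(1+1/Q)\lesssim\ell^2/L$. If $Q\le1$, this follows from $L\le2\ell$ and $1+1/Q\le p^{-2}$. If $Q>1$, it follows from $L/\ell^2\lesssim Q$ and $\log(1+1/Q)\le1/Q$.
\end{proof}

\phases*
\begin{proof}
It suffices to verify the column for general $s$. We always have $W\lesssim\log(1/p)$, by \eqref{eq:order} and $1+1/Q\le p^{-2}$.

If $Q\le M^{-\beta}$, then $p^{-2}=M/Q\le Q^{-1-1/\beta}$. So the term $\log(1+1/Q)$ already has order $\log(1/p)$.

If $Q\asymp1$, then $\Gamma\asymp L\asymp\ell$, so $W\asymp\ell$.

If $Q\ge M^\beta$, then $1/p\le\sqrt M$, and \eqref{eq:order} gives $\beta\log M\le\Gamma\le\frac32\log M$. The term $\log(1+1/Q)\le M^{-\beta}$ is absorbed by $\ell^2/\log M$.
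\end{proof}

\end{document}
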